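# On the Generalization of Diversity in Adversarial Ensemble Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Qian, Gao and Zhou (2025) write the first-order adversarial loss of an ensemble as the average loss of its members minus prediction, gradient and cross diversity. We ask how far this pointwise identity can be turned into a statistical guarantee. Fix an $l_p$ attack with $2\le p\le\infty$ and a pool of $N$ learners with bounded residuals and gradients, in unrestricted dimension. We give nearly matching bounds on the worst-case error of estimating each term from $n$ examples, simultaneously for all ensembles of at most $m$ learners. When $n\le m$ and $2m\le N\le \mathrm{poly}(n)$, the three errors are $n^{-1/2}$, $n^{-1/\max\{2,p-1\}}$ and $n^{-1/p}$, up to factors $n^{o(1)}$. The lower bounds hold for every estimator and for ReLU networks with one hidden layer. For $l_\infty$ attacks, no estimator of gradient diversity has a polynomial rate in this range. For these attacks, and with two candidates per ensemble member, gradient diversity can be estimated consistently for all polynomial-size ensembles if and only if constant-query binary locally decodable codes need superpolynomial length. We also prove a lower bound for every algorithm that selects an unweighted ensemble of a prescribed, sufficiently large size, when $p>2$.

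## 1. Introduction

Small perturbations of an input can change the prediction of a neural network (Szegedy et al., 2014). One line of defense averages several networks and encourages them to differ, either in their predictions (Pang et al., 2019) or in the directions of their gradients (Kariyappa & Qureshi, 2019).

Guo et al. (2025) identified which differences matter. Under a first-order approximation, averaging lowers the adversarial squared loss by exactly the sum of three diversity terms. They showed that pairwise cosines of gradients do not determine this gain, and designed a training method to increase gradient and cross diversity. Their identity concerns a single example, and they name better generalization as a goal for future work.

Classical theory gives reason for optimism. For a Lipschitz loss without an adversary, all ensembles from a pool of $N$ bounded learners generalize at the rate $\sqrt{\ln N/n}$, whatever their size (Schapire et al., 1998; Koltchinskii & Panchenko, 2002). The average pairwise cosine has the same rate. We show that the exact diversity terms can do much worse. Our results are worst-case statements for pools with bounded residuals and gradients, and for $2\le p\le\infty$:

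- We determine the exponent of the minimax estimation error of each term (Theorem 3.1). The error of cross diversity grows polynomially with the ensemble size exactly when $p>2$, and that of gradient diversity exactly when $p>3$. The growth continues until the ensemble is as large as the sample.
- For $p=\infty$, ensembles of size $n^{1.01}$ force an error of at least $1/\mathrm{polylog}(n)$ (Theorem 3.2). When each member is chosen from its own pair of candidates, a constant error is equivalent to a constant-query locally decodable code of comparable parameters (Theorem 3.3).
- For $p>2$ and $m\ge n^{1+o(1)}$, every algorithm that selects exactly $m$ equally weighted learners has excess adversarial loss at least $m^{-1/p-o(1)}$ on some instance. For polynomial-size pools this exponent is optimal up to $m=n^{p/2}$. With real weights, mirror descent still achieves the classical rate (Theorem 4.1).

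Section 2 fixes notation, Section 3 treats estimation, and Section 4 treats learning. Section 5 concludes, and the appendices contain the proofs.

## 2. Preliminary

Let $2\le p\le\infty$ and $1/p+1/q=1$, with $1/\infty=0$. We write $\|\cdot\|$ for the $l_q$ norm. Perturbations lie in the $l_p$ ball of radius $\epsilon>0$. Positive constants $c,C$ depend only on $p$ and may change between occurrences.

For a learner $h:\mathbb R^d\to\mathbb R$ and an example $z=(x,y)$, put $g_h(z)=\epsilon\nabla h(x)$. Put $r_h(z)=h(x)-y$ for squared loss, and $r_h(z)=(1-2y)h(x)$ for cross-entropy loss with $y\in\{0,1\}$. A *pool* is a finite list of learners, together with a set of examples on which
$$|r_h(z)|\le1\quad\text{and}\quad\|g_h(z)\|\le1\quad\text{for every }h.$$
Data distributions $\mathcal D$ are supported on this set. The dimension $d$ is arbitrary.

An ensemble is a probability vector $w$ on the pool. It has *size* $m$ if it is the uniform average of $m$ learners, with repetitions allowed. Write $r_w=\sum_hw_hr_h$ and $g_w=\sum_hw_hg_h$. The first-order adversarial losses are
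$$L^{\rm sq}_w=(|r_w|+\|g_w\|)^2,\qquad L^{\rm ce}_w=\ln\big(1+e^{r_w+\|g_w\|}\big),$$
and $L$ denotes either one. Theorem 3.2 of Guo et al. (2025) states that $L^{\rm sq}_w=\sum_hw_hL^{\rm sq}_h-P_w-G_w-X_w$, where
$$\begin{aligned}
P_w&=\textstyle\sum_hw_hr_h^2-r_w^2&&\text{(prediction diversity)},\\
G_w&=\textstyle\sum_hw_h\|g_h\|^2-\|g_w\|^2&&\text{(gradient diversity)},\\
X_w&=\textstyle2\sum_hw_h|r_h|\,\|g_h\|-2|r_w|\,\|g_w\|&&\text{(cross diversity)}.
\end{aligned}$$

An estimator $\hat T$ knows the pool and sees $n$ independent examples from $\mathcal D$. Since an ensemble is normally chosen after seeing the data, we require accuracy for all ensembles at once. For $T\in\{P,G,X,L\}$, define
$$\mathrm{Est}_T(m,n,N)=\sup_{|\text{pool}|\le N}\ \inf_{\hat T}\ \sup_{\mathcal D}\ \mathbb E\max_{w\text{ of size}\le m}\big|\hat T(w)-\mathbb E_{\mathcal D}T_w\big|.$$

A map $\{\pm1\}^K\to\{\pm1\}^M$ is a $(Q,\delta,\eta)$-*locally decodable code* (LDC) if each message bit can be recovered with probability at least $1/2+\eta$ by $Q$ nonadaptive random queries to any word within distance $\delta M$ of the codeword (Katz & Trevisan, 2000).

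Finally, let $\xi(k)=\exp\sqrt{\ln k\,\ln\ln k}$ for $k\ge3$, and $\xi(1)=\xi(2)=1$. Thus $\xi(k)=k^{o(1)}$.

## 3. Theoretical Analysis on Generalization

We first explain why the classical argument breaks down. We then give the rates for all $p\ge2$ and examine $p=\infty$ more closely.

### 3.1. Main challenge on generalization of diversity

A bounded statistic averaged over pairs of members is a mixture of at most $N^2$ fixed functions. It therefore generalizes at the rate $\sqrt{\ln N/n}$. Gradient diversity can depend on interactions that no pair reveals.

*Example 1.* Let $p=\infty$ and
$$v_1=\tfrac14(1,1,1,1),\quad v_2=\tfrac14(1,1,-1,-1),\quad v_3=\tfrac14(1,-1,1,-1),\quad v_4=\tfrac14(1,-1,-1,1).$$
Give four learners the gradients $g_j=s_jv_j$, where $s_j=\pm1$. All norms equal $1$ and all cosines vanish. However, $\|\sum_js_jv_j\|_1$ equals $1$ if $s_1s_2s_3s_4=1$, and equals $2$ otherwise. The gradient diversity is $15/16$ in the first case and $3/4$ in the second.

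Gradient diversity can thus read a parity of the choices of members. At different inputs, the members can be grouped into different blocks. A suitable code makes all blocks at one input have the same parity, while the parities at different inputs remain free. The ensemble then stores one bit per input.

### 3.2. Minimax rates w.r.t. $l_p$ perturbations

Assign an exponent to each quantity as follows.

| $T$ | prediction $P$ | gradient $G$ | cross $X$ | loss $L$ |
|---|---|---|---|---|
| $\alpha_T$ | $1/2$ | $\min\{1/2,\ 1/(p-1)\}$ | $1/p$ | $1/p$ |

**Theorem 3.1.** *Let $2\le p\le\infty$, $m\ge2$, $n\ge1$, $N\ge2m$ and $k=\min\{m,n\}$. For $T\in\{P,G,X,L\}$,*
$$\frac{c}{\xi(k)^3}\cdot\frac{k^{1/2-\alpha_T}}{\sqrt n}\ \le\ \mathrm{Est}_T(m,n,N)\ \le\ C\ln(2k)\sqrt{\ln N}\cdot\frac{k^{1/2-\alpha_T}}{\sqrt n}.$$
*The training average attains the upper bound. The lower bound holds for ReLU networks with one hidden layer, of width and input dimension at most $k^{1+o(1)}$, that are affine on the perturbation ball of every example.*

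Because these networks are affine on each ball, the lower bound for $L$ also applies to the exact adversarial loss. It is not caused by the first-order approximation.

For $n\le m$ and $N\le\mathrm{poly}(n)$, the error is $n^{-\alpha_T\pm o(1)}$. At $p=4$, for instance, the three diversities have the different rates $n^{-1/2}$, $n^{-1/3}$ and $n^{-1/4}$. For $p=\infty$ and $m\le n$, the error of $G$, $X$ and $L$ is $\sqrt{m/n}$, up to a factor $m^{o(1)}\sqrt{\ln N}$. A union bound over all ensembles is then nearly optimal.

The lower bound extends Example 1 to long blocks and to every $q<2$, with a loss that is only polynomial in the block length. It combines this with a Reed–Muller code of nearly linear length. The upper bound compares random sub-ensembles of sizes $1,2,4,\dots$. See Appendices A and B.

**Relation to previous generalization bounds**

Yin et al. (2019) and Awasthi et al. (2020) bound the adversarial Rademacher complexity of linear classes and networks. Their dimension-dependent lower bounds for linear classes come from a mismatch between the weight norm and the dual of the attack norm, which our normalization excludes. Montasser et al. (2019) show that proper learning can fail for the robust zero-one loss.

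Feldman (2016) shows that uniform convergence can fail for specially designed convex Lipschitz losses, including over the $l_1$ ball. Here the loss is prescribed and is built from an $l_q$ norm with $q\le2$. Our upper bound shows that such a complete failure is impossible for $q>1$ and polynomial-size pools. We know of no earlier determination of the exponents in Theorem 3.1.

The closest work in technique is that of Briët, Dvir and Gopi (2017). They show that LDCs correspond to slow uniform convergence for general smooth functions on the Boolean cube; see also Briët, Naor and Regev (2012). Our lower bounds use their idea, and show that diversity, a very special such function, already has the power needed. The Fourier calculation behind Lemma B.2 is closely related to one of Li, Wang and Woodruff (2020). Hiding a bit in the parities of disjoint blocks also appears in Verbin and Yu (2011).

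### 3.3. Diversity w.r.t. $l_\infty$ perturbations

For $p=\infty$, the exponent of $G$, $X$ and $L$ is zero. Slightly larger ensembles give a stronger bound.

**Theorem 3.2.** *Let $p=\infty$, $\rho>0$ and $T\in\{G,X,L\}$. For all $n\ge n_0(\rho)$, $m\ge n^{1+\rho}$ and $N\ge2m$,*
$$\mathrm{Est}_T(m,n,N)\ge c\,(\ln n)^{-3/2-3/\rho}.$$

The proof is in Appendix B. It remains to ask whether the error tends to zero at all.

A *paired pool* consists of learners $h_{j,+1},h_{j,-1}$ for $j\in[m]$. Each $s\in\{\pm1\}^m$ gives an ensemble $w(s)$, the average of $h_{1,s_1},\dots,h_{m,s_m}$. Define $\mathrm{Est}^{\rm pair}_G(m,n)$ as in Section 2, using only paired pools and these $2^m$ ensembles.

**Theorem 3.3.** *Let $p=\infty$.*

*(a) Suppose a $(Q,\delta,\eta)$-LDC maps $K$ bits to $M$ bits. Then $\mathrm{Est}^{\rm pair}_G(m,n)=\Omega(1)$ for some $m=O(M)$ and all $n\le K$. The constants depend only on $Q,\delta,\eta$.*

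*(b) Suppose $\mathrm{Est}^{\rm pair}_G(m,n)>\gamma>0$. Then some $(Q,\delta,\eta)$-LDC maps $\Omega(n)$ bits to $m$ bits. The parameters and the implied constant depend only on $\gamma$.*

*Consequently, $\max_{m\le n^A}\mathrm{Est}^{\rm pair}_G(m,n)\to0$ for every fixed $A$ if and only if there is no infinite family of polynomial-length LDCs with constant $Q,\delta,\eta$.*

The proof is in Appendix C. To our knowledge, the existence of such codes remains open.

Existing codes already give an unconditional consequence. Theorem 25 of arXiv:2612.15483 provides three-query binary LDCs of length $2^{2^{O((\log\log K)^2)}}$. By part (a), a pool of $N\le2^{2^{O((\log\log n)^2)}}$ learners forces a constant error. Hence no sample size polynomial in $\ln N$ suffices, even for a fixed small accuracy.

## 4. Learning the Ensemble

A learning algorithm only has to find one good ensemble, which may be easier than evaluating all of them. Define the minimax excess loss of selecting an ensemble $\hat w$ of size exactly $m$ by
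$$\mathrm{Sel}(m,n,N)=\sup_{|\text{pool}|\le N}\ \inf_{\hat w}\ \sup_{\mathcal D}\Big(\mathbb E\,\mathbb E_{\mathcal D}L_{\hat w}-\min_{w\text{ of size }m}\mathbb E_{\mathcal D}L_w\Big).$$
Without an adversary, empirical risk minimization makes this $O(\sqrt{\ln N/n})$ for every $m$.

For the upper bound we use mirror descent with averaging (Juditsky et al., 2005), followed by sampling.

**Algorithm 1.**

1. Start from the uniform weights $w^1$, and set $\lambda=\sqrt{\ln N/(32n)}$.
2. For $i=1,\dots,n$, let $\zeta^i$ be the chain-rule subgradient of $w\mapsto L_w(z_i)$ at $w^i$. Set $w^{i+1}_h\propto w^i_he^{-\lambda\zeta^i_h}$.
3. Put $\bar w=\frac1n\sum_{i=1}^nw^i$. Output the average of $m$ learners drawn independently from $\bar w$.

**Theorem 4.1.** *For either first-order loss, the following hold.*

*(a) For $2\le p\le\infty$, the weights $\bar w$ have expected excess loss at most $8\sqrt{2\ln N/n}$ over the best weighted ensemble. Moreover,*
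$$\mathrm{Sel}(m,n,N)\le C\big(m^{-1/p}+\sqrt{\ln N/n}\big).$$

*(b) For $2<p\le\infty$, all sufficiently large $m$, $N\ge2m$ and $n\le m/(16\,\xi(m)^3)$,*
$$\mathrm{Sel}(m,n,N)\ge c\,m^{-1/p}\,\xi(m)^{-4}.$$

For $N\le\mathrm{poly}(m)$, the bounds agree up to $m^{o(1)}$ in the part of the range of (b) where $m\le n^{p/2}$. At $m=n^{1+o(1)}$, choosing $m$ equally weighted members costs $n^{-1/p-o(1)}$, whereas choosing real weights costs $n^{-1/2+o(1)}$. Each is measured against the best ensemble of its own kind. The proof is in Appendix D.

## 5. Conclusion

The three terms of the adversarial diversity decomposition have different statistical costs. Under $l_2$ attacks, all of them generalize at essentially the classical rate. Under $l_\infty$ attacks, gradient and cross diversity can require nearly as many examples as the ensemble has members.

These are worst-case results in growing dimension. We ran no experiments and make no claim about particular trained networks. The upper bounds concern first-order quantities. The range $p<2$, multi-class losses, and Theorem 3.3(b) for unpaired pools are not settled here.

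## A. Proof of the Upper Bound in Theorem 3.1

We combine Maurey's sampling argument (Pisier, 1981), the antithetic differences of multilevel Monte Carlo (Giles, 2015), and an offset maximal inequality (Liang et al., 2015).

Given $w$, let $\hat w_\ell$ and $\hat w'_\ell$ be independent averages of $\ell$ independent draws from $w$. Put
$$\Delta_\ell(z)=T_{(\hat w_\ell+\hat w'_\ell)/2}(z)-\tfrac12\big(T_{\hat w_\ell}(z)+T_{\hat w'_\ell}(z)\big).$$
Then $\mathbb E\Delta_\ell=\mathbb ET_{\hat w_{2\ell}}-\mathbb ET_{\hat w_\ell}$.

**Lemma A.1.** *For all $w,z,\ell$, with $\alpha=\alpha_T$,*
$$\big(\mathbb E\Delta_\ell(z)^2\big)^{1/2}\le C\ell^{-\alpha}\qquad\text{and}\qquad|T_w(z)-\mathbb ET_{\hat w_\ell}(z)|\le C\ell^{-\alpha}.$$

*Proof.* Let $(r,g)$ and $(r',g')$ belong to the two sampled ensembles. Clearly $\mathbb E(r-r')^2\le2/\ell$.

The vector $\ell(g-g')$ is a sum of $\ell$ independent symmetric vectors $V_i$ of norm at most $2$. Insert independent random signs $\sigma_i$ and condition on the $V_i$. Summing over coordinates $e$, and using $q\le2$, gives
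$$\mathbb E_\sigma\Big\|\sum_i\sigma_iV_i\Big\|^q\le\sum_e\Big(\sum_iV_i(e)^2\Big)^{q/2}\le\sum_i\|V_i\|^q\le2^q\ell.$$
Kahane's inequality bounds the $L^4$ norm of a vector-valued Rademacher sum by an absolute constant times its $L^1$ norm. Therefore
$$(\mathbb E\|g-g'\|^4)^{1/4}\le C\ell^{-1/p}.\tag{1}$$

The part of $T_w$ that is linear in $w$ cancels in $\Delta_\ell$. The remainder is a Lipschitz function of $(r_w,g_w)$, and for $P$ it depends only on $r_w$. This proves the first bound for $P$, $X$ and $L$.

For $G$, put
$$D=\|(g-g')/2\|,\qquad A=\tfrac12(\|g\|^q+\|g'\|^q),\qquad B=\|(g+g')/2\|^q.$$
All three lie in $[0,1]$. The scalar inequality $|x+y|^q+|x-y|^q\le2|x|^q+2|y|^q$ gives $0\le A-B\le D^q$. Hence $A^{2/q}-B^{2/q}\le2D^q$. Also,
$$A^{2/q}\ge\tfrac14(\|g\|+\|g'\|)^2\ge\tfrac12(\|g\|^2+\|g'\|^2)-D^2.$$
It follows that $0\le\Delta_\ell\le2D^q+D^2\le3D^q$. By (1), $(\mathbb E\Delta_\ell^2)^{1/2}\le C\ell^{-q/p}$, and $q/p=1/(p-1)\ge\alpha_G$.

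The second bound follows from boundedness when $\alpha=0$. When $\alpha>0$, sum the first bound over $\ell,2\ell,4\ell,\dots$, using $\mathbb ET_{\hat w_\ell}\to T_w$. ∎

Write $\mathbb E_n$ for the training average.

**Lemma A.2.** *Let $\mathcal R$ be a set of probability distributions on a list of $J$ bounded functions. Suppose $\mathbb E_{f\sim\pi}f(z)^2\le\beta^2$ for all $\pi\in\mathcal R$ and all $z$. Then*
$$\mathbb E\sup_{\pi\in\mathcal R}\big|(\mathbb E_n-\mathbb E_{\mathcal D})\,\mathbb E_{f\sim\pi}f\big|\le2\beta\sqrt{2\ln(2J)/n}.$$

*Proof.* Fix the sample, independent random signs $\sigma_i$, and $\lambda>0$. Let
$$Y=\max_{f,\pm}\sum_i\big(\pm\sigma_if(z_i)-\lambda f(z_i)^2/2\big).$$
Since $\cosh u\le e^{u^2/2}$, we have $\mathbb E_\sigma e^{\lambda Y}\le2J$, so $\mathbb E_\sigma Y\le\ln(2J)/\lambda$. For every $\pi\in\mathcal R$,
$$\Big|\sum_i\sigma_i\mathbb E_\pi f(z_i)\Big|\le Y+\lambda n\beta^2/2.$$
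Optimize $\lambda$ and apply symmetrization. ∎

*Proof of the upper bound.* Let $k'$ be the power of two in $[k,2k)$, and write
$$T_w=\mathbb ET_{\hat w_1}+\sum_{\ell=1,2,4,\dots,k'/2}\mathbb E\Delta_\ell+\big(T_w-\mathbb ET_{\hat w_{k'}}\big).$$
We bound the expected uniform deviation of each term by Lemmas A.1 and A.2.

- The first term is a mixture of at most $N$ bounded functions. It contributes $C\sqrt{\ln N/n}$.
- The term $\mathbb E\Delta_\ell$ is a mixture of at most $N^{2\ell}$ functions, one for each sequence of draws. It contributes $C\ell^{1/2-\alpha}\sqrt{\ln N/n}$.
- The last term is bounded by $Ck^{-\alpha}$ and ranges over at most $(N+1)^m$ functions. It contributes $Ck^{-\alpha}\min\{1,\sqrt{m\ln N/n}\}$.

There are $O(\ln(2k))$ terms. Since $\alpha\le1/2$, each contributes at most $Ck^{1/2-\alpha}\sqrt{\ln N/n}$. ∎

## B. Proofs of the Lower Bounds in Theorems 3.1 and 3.2

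### B.1. Four lemmas

For a sign vector $s$ and a set $B$ of indices, write $s^B=\prod_{j\in B}s_j$. The first lemma is a form of the classical local decoding of Reed–Muller codes.

**Lemma B.1.** *Let $t\ge4$ be a power of two, let $\nu\ge2$, and put $M=t^\nu$ and $K=\binom{t+\nu-2}{\nu-1}$. There are a map $s:\{\pm1\}^K\to\{\pm1\}^M$ and partitions $\Pi_1,\dots,\Pi_K$ of $[M]$ into blocks of size $t$ such that*
$$s(\sigma)^B=\sigma_i\qquad\text{for all }\sigma,\ i\text{ and }B\in\Pi_i.$$

*Proof.* Identify $[M]$ with $\mathbb F_t^\nu$. The homogeneous polynomials of degree $t-1$ form a space of dimension $K$. Their individual degrees are below $t$, so distinct polynomials define distinct functions. Hence there are points $y_1,\dots,y_K$, necessarily nonzero, at which the values can be prescribed freely.

Fix a nontrivial additive character $\omega:\mathbb F_t\to\{\pm1\}$. Given $\sigma$, choose such a polynomial $f$ with $\omega(f(y_i))=\sigma_i$ for all $i$, and set $s(\sigma)_x=\omega(f(x))$. Let $\Pi_i$ consist of the lines with direction $y_i$.

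The sum $\sum_{u\in\mathbb F_t}u^e$ is $0$ for $0\le e<t-1$ and is $1$ for $e=t-1$. The coefficient of $u^{t-1}$ in $f(x+uy_i)$ is $f(y_i)$. Thus $\sum_uf(x+uy_i)=f(y_i)$, and applying $\omega$ proves the claim. ∎

**Lemma B.2.** *Let $1\le q<2$ and $4\mid t$. There are numbers $\mu,a$ with*
$$\sqrt{t/3}\le\mu\le t,\qquad ct^{-1/2}\le a\le\min\{2,\mu\},$$
*and unit vectors $v_1,\dots,v_t$ in dimension $2^{t-1}$ such that*
$$\Big\|\sum_ls_lv_l\Big\|^q=\mu-a\,s^{[t]}\qquad\text{for all }s\in\{\pm1\}^t.$$
*Dimension $Ct^6$ suffices if an additive error of $a/100$ is allowed.*

*Proof.* Let $x$ be uniform on $\{\pm1\}^t$, and put $S=\sum_lx_l$ and $\chi=x^{[t]}$. Define $\mu=\mathbb E|S|^q$ and $a=-\mathbb E[\chi|S|^q]$. The bounds on $\mu$ follow from $\mathbb ES^2=t$, $\mathbb ES^4\le3t^2$ and Hölder's inequality. Clearly $a\le\mu$.

For a constant $\kappa_q>0$ and all real $v$,
$$|v|^q=\kappa_q\int_0^\infty(1-\cos uv)\,u^{-1-q}\,du.$$
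Since $\mathbb E\chi=0$ and $\mathbb E[\chi e^{\mathrm iuS}]=(\mathrm i\sin u)^t=\sin^tu$, we obtain
$$a=\kappa_q\int_0^\infty\sin^t(u)\,u^{-1-q}\,du.$$
On the interval $|u-\pi/2|\le t^{-1/2}$, we have $\sin^tu\ge(1-\frac1{2t})^t\ge\frac12$ and $u^{-1-q}\ge\frac1{10}$. Thus $a\ge\kappa_qt^{-1/2}/10$. The inequality $\sin^tu\le(1-\cos2u)/2$ gives $a\le2^{q-1}\le2$.

List the $R=2^{t-1}$ sign vectors of product $1$ as $x^1,\dots,x^R$, and put $v_l=R^{-1/q}(x^1_l,\dots,x^R_l)$. These are unit vectors, and
$$\Big\|\sum_ls_lv_l\Big\|^q=\mathbb E\big[\,|S|^q\bigm|\chi=s^{[t]}\big]=\mu-a\,s^{[t]}.$$

For the last claim, draw $x^1,\dots,x^R$ independently from the same list. The left side becomes an average of $R$ independent variables in $[0,t^2]$. By Hoeffding's inequality, the error exceeds $a/100$ for some $s$ with probability at most $2^{t+1}\exp(-2R(a/100)^2/t^4)$. This is below $1$ for some $R\le Ct^6$. ∎

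The next lemma lets us specify a pool by a table of residuals and gradients.

**Lemma B.3.** *Let $r_i\in[-1,1]$ and $g_i\in\mathbb R^d$ with $\|g_i\|\le1$, for $i\in[J]$. There are examples $z_1,\dots,z_J$ in dimension $d+1$, not depending on these values, and a ReLU network $h$ with one hidden layer of width $2J$, such that $r_h(z_i)=r_i$ and $g_h(z_i)=(g_i,0)$. The network is affine on each perturbation ball.*

*Proof.* Let $z_i$ have input $(0,4i\epsilon)$ and label $0$, so that both definitions of $r_h$ agree. Put $A_i(x)=r_i+\langle g_i,x\rangle/\epsilon$, $A_0=0$ and $B_i(u)=5(u/\epsilon-4i+2)$. Define
$$h(x,u)=\sum_{i=1}^J\Big[\mathrm{ReLU}\big(B_i(u)+A_i(x)-A_{i-1}(x)\big)-\mathrm{ReLU}\big(B_i(u)\big)\Big].$$
On the $j$-th ball we have $|A_i-A_{i-1}|\le4$. There, $B_i\ge5$ for $i\le j$ and $B_i\le-5$ for $i>j$. So the sum telescopes to $A_j$. ∎

The last lemma is a version of Assouad's argument.

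**Lemma B.4.** *Suppose a pool has examples $(i,\tau)\in[K]\times\{\pm1\}$ and ensembles $w_\sigma$, $\sigma\in\{\pm1\}^K$. Put*
$$D_i(\sigma)=T_{w_\sigma}(i,-\sigma_i)-T_{w_\sigma}(i,\sigma_i).$$
*Suppose that $\mathbb E_\sigma D_i(\sigma)\ge\gamma>0$ for every $i$, with $\sigma$ uniform, or that this holds with $-T$ in place of $T$. Then every estimator has, for some $\mathcal D$, expected maximum error over these ensembles at least*
$$\frac\gamma{24}\min\{1,\sqrt{K/n}\}.$$

*Proof.* Let $\beta=\frac13\min\{1,\sqrt{K/n}\}$ and $\mathcal D_\sigma(i,\tau)=(1+\beta\tau\sigma_i)/(2K)$. Draw $\sigma$ uniformly and a sample $S$ from $\mathcal D_\sigma^n$. Then draw $\sigma'$ independently from the posterior given $S$.

If two parameters differ in one coordinate, the KL divergence between their sample laws is
$$\frac{n\beta}K\ln\frac{1+\beta}{1-\beta}\le\frac{3n\beta^2}K\le\frac13.$$
By Pinsker's inequality their total variation distance is at most $1/2$. Hence $\Pr[\sigma'_i\ne\sigma_i]\ge1/4$. The model is invariant under flipping any $\sigma_j$ together with the sign of every example of index $j$. So the event $\{\sigma'_i\ne\sigma_i\}$ is independent of $\sigma$. Therefore
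$$\mathbb E\big[\mathbb E_{\mathcal D_{\sigma'}}T_{w_\sigma}-\mathbb E_{\mathcal D_\sigma}T_{w_\sigma}\big]=\frac\beta K\sum_i\mathbb E\big[\mathbf 1\{\sigma_i'\ne\sigma_i\}D_i(\sigma)\big]\ge\frac{\beta\gamma}4.$$
The difference on the left is at most the sum of the estimator's maximum errors relative to $\mathcal D_\sigma$ and $\mathcal D_{\sigma'}$. These errors have the same expectation, because $(\sigma,S)$ and $(\sigma',S)$ have the same law. That expectation is at least $\beta\gamma/8$. ∎

### B.2. The construction

Let $q<2$. Suppose that for each $i\in[K]$ we have a family $\Pi_i$ of $b$ disjoint blocks of size $t$. Order the blocks and their elements, and reserve $b$ disjoint groups of coordinates.

If $j$ is the $l$-th element of the $e$-th block of $\Pi_i$, let $u_j(i,\tau)$ be the vector $v_l$ of Lemma B.2, placed in the $e$-th group. When $l=1$, multiply it by $\tau$. If $j$ lies in no block, let $u_j(i,\tau)=0$. Define
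$$\Phi(s;i,\tau)=\Big\|\sum_js_ju_j(i,\tau)\Big\|^q.$$
This is a sum of nonnegative contributions, one for each block. For sign vectors $s$, the low-dimensional version of Lemma B.2 gives
$$\Big|\Phi(s;i,\tau)-\sum_{B\in\Pi_i}(\mu-a\tau s^B)\Big|\le\frac{ab}{100}.\tag{2}$$
With the exact version, the left side is zero.

Now use the partitions of Lemma B.1, so that $b=M/t$. By (2),
$$\Phi(s(\sigma);i,\sigma_i)\le b(\mu-a/2),\qquad\Phi(s(\sigma);i,-\sigma_i)\ge b\mu.\tag{3}$$
We build paired pools of $2M$ learners, all with $r=1$, and take $w_\sigma=w(s(\sigma))$.

*For $X$ and $L$,* give $h_{j,\pm1}$ the gradient $g=\pm u_j$. Then $\|g_{w(s)}\|=\Phi^{1/q}/M$. By (3) and concavity, its values at $(i,-\sigma_i)$ and $(i,\sigma_i)$ differ by at least
$$\frac{b^{1/q}}M\cdot\frac a2\cdot\frac{\mu^{-1/p}}q\ge\frac{a\,M^{-1/p}}{4t}.$$
Here $-X_w=2\|g_w\|-2$, and both losses increase in $\|g_w\|$ with slope at least $1/2$. So Lemma B.4 applies with
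$$\gamma=c\,t^{-3/2}M^{-1/p}.\tag{4}$$

*For $G$,* add one coordinate and use the gradients $g=\frac12(\pm u_j,1)$, which have norm at most $1$. Then
$$G_{w(s)}=2^{2/q-2}-\tfrac14\big(1+\Phi/M^q\big)^{2/q}.$$
By (3), the two values differ by at least $ab/(8M^q)$. Since $q-1=1/(p-1)$, Lemma B.4 applies with
$$\gamma=c\,t^{-3/2}M^{-1/(p-1)}.\tag{5}$$

### B.3. Choice of parameters

Given $k$, let $t$ be the power of two in $[\xi(k),2\xi(k))$, and let $\nu=\lfloor\ln k/\ln t\rfloor$. There is an absolute constant $k_0$ such that $t\ge64$ and $\nu\ge2$ for $k\ge k_0$. Since $\nu\le\sqrt{\ln k/\ln\ln k}$, we have $\nu^\nu\le t$. Hence
$$k/t\le M\le k,\qquad K\ge t^{\nu-1}/\nu^\nu\ge k/t^3.\tag{6}$$

*Proof of the lower bound in Theorem 3.1.* Suppose first that $\alpha_T<1/2$ and $k\ge k_0$. Then $q<2$, and (4) or (5) gives $\gamma\ge ct^{-3/2}k^{-\alpha_T}$. The ensembles have size $M\le m$, and the pool has $2M\le N$ learners. By Lemma B.4 and (6),
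$$\mathrm{Est}_T(m,n,N)\ge c\,t^{-3}\,k^{-\alpha_T}\sqrt{k/n}.$$
Lemma B.3 realizes the pool in dimension at most $Ckt^5$, with width $4K\le4k$.

In the remaining cases it suffices to prove the bound $c/\sqrt n$. Take $K=1$. For each $\sigma=\pm1$, take two learners whose values $(r,g)$ are $(1,e_1)$ and $(-1,-e_1)$ at the example $(1,-\sigma)$, and zero at $(1,\sigma)$. For $P$, $G$ and $X$, let $w_\sigma$ be their average. For $L$, let $w_\sigma$ be the first learner. Lemma B.4 applies with $\gamma=1$. ∎

*Proof of Theorem 3.2.* Put $A=1+2/\rho$. Let $t$ be the power of two in $[(\ln n)^A,2(\ln n)^A)$, and let
$$\nu-1=\Big\lceil\frac{\ln n}{(A-1)\ln\ln n}\Big\rceil.$$
For large $n$ we have $\nu-1\le\ln n$, so $K\ge(t/(\nu-1))^{\nu-1}\ge n$. Also $M=t^\nu=n^{1+\rho/2+o(1)}\le m$. At $p=\infty$, both (4) and (5) read $\gamma=ct^{-3/2}$. Lemma B.4 gives an error of at least $c(\ln n)^{-3A/2}$. ∎

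## C. Proof of Theorem 3.3

We use two published results.

**Fact C.1** (Yekhanin, 2012, Lemma 6.2, as stated in Alrabiah et al., 2023, Fact 2.4). *A $(Q,\delta,\eta)$-LDC from $K$ bits to $M$ bits yields a map $s:\{\pm1\}^K\to\{\pm1\}^{M'}$, with $M'=O(M)$, that has the following property. For each $i$ there are at least $\delta'M'$ disjoint $Q$-element sets $B$ with $\mathbb E_\sigma[\sigma_is(\sigma)^B]\ge2\eta'$. Here $\delta',\eta'>0$ depend only on $Q,\delta,\eta$.*

Call $F:\{\pm1\}^m\to\mathbb R$ *$\lambda$-smooth* if its Fourier coefficients satisfy $\sum_{B\ni j}|\hat F(B)|\le\lambda/m$ for every $j$.

**Fact C.2** (Briët et al., 2017, Theorem 1.4). *Suppose that i.i.d. $1$-smooth functions $F_1,\dots,F_n$ on $\{\pm1\}^m$ satisfy $\mathbb E\|\frac1n\sum_iF_i-\mathbb EF_1\|_\infty\ge\theta$. Then there is an $(O(1/\theta),\Omega(\theta),\Omega(\theta))$-LDC from $\Omega(\theta^2n/\log(1/\theta))$ bits to $m$ bits.*

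*Proof of (a).* Apply Fact C.1 and keep exactly $b=\lceil\delta'M'\rceil$ sets for each $i$. Append $3Qb$ positions at which every codeword equals $1$. Use them to extend the sets to disjoint blocks of size $t=4Q$, which form $\Pi_i$. The new length is $m=M'+3Qb\le4M'$.

Apply the construction of Appendix B.2 with the exact version of Lemma B.2 and the gradients $\frac12(\pm u_j,1)$. Put $Z_i=\sum_{B\in\Pi_i}s(\sigma)^B$. Since $q=1$,
$$\|g_{w_\sigma}(i,\tau)\|=\frac12\Big(1+\frac{b\mu-a\tau Z_i}m\Big).$$
The norms of the individual gradients do not depend on $\tau$. Therefore
$$G_{w_\sigma}(i,\sigma_i)-G_{w_\sigma}(i,-\sigma_i)=\Big(1+\frac{b\mu}m\Big)\frac{a\,\sigma_iZ_i}m.$$
The mean over $\sigma$ is at least $2\eta'ab/m\ge\eta'\delta'a/2$. Lemma B.4 completes the proof. ∎

*Proof of (b).* The training average is an estimator. So there are a paired pool and a distribution with
$$\mathbb E\max_s\big|(\mathbb E_n-\mathbb E_{\mathcal D})G_{w(s)}\big|>\gamma.$$
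We approximate $s\mapsto G_{w(s)}(z)$ by a smooth function for each fixed $z$.

For a coordinate $e$, put $A_j(e)=|g_{j,+1}(e)|+|g_{j,-1}(e)|$ and $W_e=\frac1m\sum_jA_j(e)$. Then $\sum_eA_j(e)\le2$ and $\sum_eW_e\le2$. Let $\ell=\lceil(24/\gamma)^2\rceil$, and define a random function $Y$ as follows.

Choose $e$ with probability $W_e/2$, and with the remaining probability set $Y=0$. Given $e$, draw $j_1,\dots,j_\ell$ independently with probabilities $A_j(e)/(mW_e)$, and set
$$Y(s)=2\,\Big|\frac1\ell\sum_{l=1}^\ell\frac{g_{j_l,s_{j_l}}(e)}{A_{j_l}(e)}\Big|\in[0,2].$$
Given $e$, the summands lie in $[-1,1]$ and have mean $g_{w(s)}(e)/W_e$. Hence
$$\big|\mathbb EY(s)-\|g_{w(s)}\|_1\big|\le2/\sqrt\ell.$$
Each index $j$ is drawn with probability at most $\ell\sum_eA_j(e)/(2m)\le\ell/m$.

Let $Y'$ be an independent copy of $Y$, and put
$$F_z(s)=\frac1m\sum_j\|g_{j,s_j}\|_1^2-\mathbb E[Y(s)Y'(s)].$$
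Then $|F_z(s)-G_{w(s)}(z)|\le6/\sqrt\ell\le\gamma/4$. So the functions $F_z$ have expected uniform deviation at least $\gamma/2$.

Each realization of $YY'$ is bounded by $4$ and depends on at most $2\ell$ bits. By Parseval and Cauchy–Schwarz, the absolute values of its Fourier coefficients sum to at most $4\cdot2^\ell$. It involves a given bit with probability at most $2\ell/m$. The first term of $F_z$ has degree one, with nonconstant coefficients at most $1/m$ in absolute value. Thus $F_z$ is $\lambda$-smooth for $\lambda=1+8\ell2^\ell$. Apply Fact C.2 to $F_z/\lambda$ with $\theta=\gamma/(2\lambda)$. ∎

## D. Proof of Theorem 4.1

*Proof of (a).* Both losses are convex in $w$, and their chain-rule subgradients have entries in $[-8,8]$. The regret bound for exponential weights (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2, rescaled) gives, for every $w$,
$$\sum_i\langle\zeta^i,w^i-w\rangle\le\frac{\ln N}\lambda+32n\lambda=8\sqrt{2n\ln N}.$$
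Since $w^i$ is independent of $z_i$, convexity gives the bound for $\bar w$. By Lemma A.1, sampling $m$ learners adds at most $Cm^{-1/p}$. ∎

*Proof of (b).* Choose $t,M,K$ as in Appendix B.3 with $k=m$. By (6), $n\le K/2$ and $b=M/t\ge m/t^2$. Take the vectors $u_j$ of Appendix B.2, with $u_j=0$ for $M<j\le m$. For $j\in[m]$, give $h_{j,\pm1}$ the residual $1$ and the gradient
$$g=\frac13\Big(\pm\frac{u_j}t,\ e_j-\frac1m\mathbf 1\Big),$$
where the second component lies in $\mathbb R^m$. Its norm is at most $1$.

*Step 1: it is best to take one learner from each pair.* Consider any ensemble $w$ of size $m$. Let $n_j$ count its members from pair $j$, and let $x_j$ be their signed count. Then
$$(3m\|g_w\|)^q=t^{-q}\,\Phi(x;i,\tau)+\sum_j|n_j-1|^q.$$
Put $s_j=x_j$ when $n_j=1$, and $s_j=1$ otherwise. Passing from $w$ to $w(s)$ removes the second sum. In the first term, it changes only blocks that contain some $j$ with $n_j\ne1$. Each such block now contributes at most $t^{-q}t^q=1\le|n_j-1|^q$. The blocks are disjoint, so $w(s)$ is at least as good as $w$ on every example.

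We may therefore assume that the algorithm outputs some $w(s)$. Its loss is $F(\Phi/b)$, where
$$F(v)=\psi(\lambda v^{1/q}),\qquad\lambda=\frac{b^{1/q}}{3mt},$$
and $\psi(u)$ is $(1+u)^2$ or $\ln(1+e^{1+u})$. The function $F$ is increasing.

Since $t\ge64$, Lemma B.2 gives $\mu-1.01a\ge\mu/2$. On $[\mu/2,\mu]$, the argument of $\psi$ lies in $[0,1]$. There $\psi'\ge1/2$, and $\psi'$ varies by a factor of at most $2$. The factor $v^{1/q-1}$ varies by at most $\sqrt2$. So on this interval
$$f\le F'\le3f\qquad\text{for some }f\ge\lambda t^{-1/p}/4.$$

*Step 2: unseen inputs.* Draw $\sigma$ uniformly, and let $\mathcal D$ be uniform on $\{(i,\sigma_i):i\in[K]\}$. Extend the codeword $s(\sigma)$ by ones to length $m$. By (2), its ensemble has loss at most $F(\mu-0.99a)$.

Also by (2), every $w(s)$ has loss at least $F(\mu-1.01a)$ on every example. For each $i$, it has loss at least $F(\mu-0.01a)$ on one of the two examples $(i,\pm1)$.

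An index $i$ is absent from the sample with probability at least $1-n/K\ge1/2$. In that case $\sigma_i$ is uniform and independent of the output. So the expected excess loss is at least
$$\tfrac14\big[F(\mu-0.01a)-F(\mu-1.01a)\big]-\big[F(\mu-0.99a)-F(\mu-1.01a)\big]\ge(0.25-0.06)\,af.$$
Finally, $b\ge m/t^2$, $a\ge ct^{-1/2}$ and $t<2\xi(m)$ give
$$af\ge c\,m^{-1/p}\,t^{-5/2-1/q}\ge c\,m^{-1/p}\,\xi(m)^{-4}.$$
Some value of $\sigma$ attains at least this average. ∎
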